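\documentclass[11pt]{article}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Staging of Venture Capital Investments in a L\'evy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the initial public offering (IPO) problem of Bayraktar and Egami. A venture capitalist keeps a start-up solvent through cash infusions and chooses when to sell it at a fixed multiple of its value. Here the value follows a L\'evy process with finite mean, and we optimize over all infusion policies that never lift it above a budget level $B$. If the downward jump sizes have a non-increasing L\'evy density, then, whatever the upward jumps, a milestone policy is optimal: give minimal support below a milestone $c$, top the value up to $B$ whenever it lies in $[c,B]$, and go public at a threshold $b$. The condition is sharp: every downward jump measure that violates it occurs in a model in which no milestone policy is optimal. For processes with a Brownian part and no downward jumps we compute $c$ and $b$, and we determine the budgets for which every reflecting barrier is suboptimal. We also prove the formula of Bayraktar and Egami for the best reflecting barrier for all L\'evy processes with finite mean, without their hypothesis on the free boundary.
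\end{abstract}

{\small\noindent Key words: Venture capital, IPO, staged financing, singular control, optimal stopping, L\'evy processes.\\
JEL Classification: G24, C61.\\
Mathematics Subject Classification (2020): Primary: 93E20, Secondary: 60G40, 60G51.}

\section{Introduction}

An investor in a start-up holds two real options. She can put in more money, and she can take the company public. The options interact, since money put in early is tied up for a long time, while money in the company at the IPO is sold at a premium. Bayraktar and Egami \cite{BE} modeled this trade-off with a Brownian motion with drift and exponentially distributed upward jumps, which stand for technological breakthroughs. Young companies also suffer sudden setbacks, and so we allow jumps in both directions.

Let $\xi$ be a L\'evy process with $\xi_0=0$ with respect to a filtration satisfying the usual conditions. Throughout the paper $\E|\xi_1|<\infty$. With $m\triangleq\E\xi_1$, the generator of $\xi$ is
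\begin{equation}
\A f(x)=mf'(x)+\tfrac12\sigma^2f''(x)+\int_\R\big(f(x+y)-f(x)-yf'(x)\big)\nu(dy),
\end{equation}
in which $\int(y^2\wedge|y|)\nu(dy)<\infty$. If $Z$ denotes the cumulative cash infusion, the value of the company is
\begin{equation}\label{eq:X}
X_t=x+\xi_t+Z_t,\qquad t\ge0 .
\end{equation}
The investor must keep $X$ non-negative, and her infusions may not lift it above a budget level $B>0$. At the IPO she receives $r>1$ times the value of the company. She discounts at rate $\alpha>0$.

In \cite{BE} the investor is confined to \emph{barrier policies}, which reflect $X$ at a level $a\in[0,B]$. Proposition 2.1 there shows that she should go public at a threshold $b(a)$. Proposition 2.2 states that the best level is $0$ or $B$, under the hypothesis that $a\mapsto b(a)$ has a unique local extremum. This hypothesis is checked numerically in an example. We first remove it and extend both propositions to every L\'evy process with finite mean (Proposition~\ref{prop:barrier}).

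Our main result, Proposition~\ref{prop:main}, removes the restriction to barrier policies. It holds under the condition
\begin{equation}\tag{C}\label{C}
x\mapsto\nu((-\infty,-x))\ \text{ is convex on }(0,\infty),
\end{equation}
which says that the sizes of the setbacks have a non-increasing L\'evy density. The upward jumps are arbitrary and $\sigma$ may vanish. The model of \cite{BE}, double exponential jump diffusions and tempered stable processes all satisfy \eqref{C}. We show that it is optimal to invest in stages. Below a milestone $c$ the investor only prevents insolvency. Once the milestone is reached she lifts the value to $B$ and supports it there, until either the IPO threshold is reached or a setback takes the value below $c$. Condition \eqref{C} cannot be replaced by any weaker condition on the downward jumps alone (Proposition~\ref{prop:sharp}). When $\sigma>0$ and there are no downward jumps the solution is explicit (Proposition~\ref{prop:explicit}). It shows that, already in the model of \cite{BE}, staging can be strictly better than every barrier policy.

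Let us place these results in the literature. The second problem of \cite{BE}, on dividends, was extended to spectrally positive L\'evy processes by Bayraktar, Kyprianou and Yamazaki \cite{BKY}, and we do not consider it. We know of no corresponding extension of the IPO problem. Singular control with discretionary stopping has been solved in Brownian models by Davis and Zervos \cite{DZ}, Karatzas et al.\ \cite{KOWZ}, and Moriarty and Rodosthenous \cite{MR}. Boundaries that trigger a jump of the control, as $c$ does, appear for diffusions in De Angelis et al.\ \cite{DFM} and Jonsson \cite{J}. For L\'evy processes with two-sided jumps, Noba \cite{N}, Noba and Yamazaki \cite{NY} and Mordecki et al.\ \cite{MMO} prove the optimality of reflection in problems without discretionary stopping. Hern\'andez-Hern\'andez and Yamazaki \cite{HY} treat one-sided jumps in a game in which the controller and the stopper are opponents.

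Our value function is in general neither convex nor concave, and no formula for it is available when the jumps are two-sided. We find its shape from a maximum principle for second differences on a lattice (Lemma~\ref{lem:shape}). Approximating singular control problems by Markov chains is a classical device, see Kushner and Martins \cite{KM}. The pathwise perturbation of the barrier in Section 2 is in the spirit of \cite{N,NY}. The computations in Section 4 rest on identities from Avram et al.\ \cite{APP} and Pistorius \cite{P}.

The paper proceeds as follows. Section 2 describes the problem and treats barrier policies. In Section 3 we give a verification lemma, construct a candidate solution, verify its optimality and show that \eqref{C} is sharp. Section 4 contains the explicit solution, and Section 5 concludes.

\section{The IPO Problem}

\subsection{Problem Description}

An \emph{admissible policy} is an adapted, non-decreasing, right-continuous process $Z$ with $Z_{0-}=0$ for which the process \eqref{eq:X} satisfies
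\begin{equation}\label{eq:adm}
X_t\ge0\quad\text{for all }t\ge0,\qquad \int_{[0,\infty)}1_{\{X_t>B\}}\,dZ_t=0 .
\end{equation}
We write $Y_t\triangleq X_{t-}+\Delta\xi_t$, with $Y_0=x$, for the value at time $t$ before any infusion, and $\tau_b\triangleq\inf\{t\ge0:X_t\ge b\}$. The barrier policy at level $a\ge 0$ is
\[
Z^a_t\triangleq\Big(a-x-\inf_{s\le t}\xi_s\Big)^+,\qquad X^a\triangleq x+\xi+Z^a .
\]
It is admissible when $a\le B$. Every admissible policy satisfies $Z^0\le Z\le Z^B$. The first inequality is clear. The second holds because \eqref{eq:adm} gives $Z_t=\sup\{Z_s:s\le t,\ X_s\le B\}$, with $\sup\emptyset=0$.

For a stopping time $\tau$ with values in $[0,\infty]$ let
\begin{equation}
J^{\tau,Z}(x)\triangleq\E\Big[e^{-\alpha\tau}rX_\tau1_{\{\tau<\infty\}}-\int_{[0,\tau]}e^{-\alpha t}dZ_t\Big].
\end{equation}
Since $\E\sup_{s\le t}|\xi_s|\le C(1+t)$, the variable $\sup_te^{-\alpha t/2}\sup_{s\le t}|\xi_s|$ is integrable. Together with $Z\le Z^B$, this justifies the uses of dominated convergence below. The quantities studied in \cite{BE} are
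\[
V(x;a)\triangleq\sup_\tau J^{\tau,Z^a}(x),\qquad U(x)\triangleq\sup_{a\in[0,B]}V(x;a),\qquad \tilde U(x)\triangleq\inf_{a\in[0,B]}V(x;a).
\]
Our aim is to find an admissible policy and a stopping time that attain
\begin{equation}
V^*(x)\triangleq\sup_{Z}\sup_\tau J^{\tau,Z}(x),\qquad x\ge0 .
\end{equation}

\subsection{Optimal Stopping of a Reflected L\'evy Process}

Note that $V(x;a)=V(a;a)-(a-x)$ for $x<a$.

\begin{lemma}\label{lem:threshold}
For $a\ge0$ the level $b(a)\triangleq\inf\{x\ge a:V(x;a)=rx\}$ is finite, and $\tau_{b(a)}$ attains $V(x;a)$ for every $x$. The function $a\mapsto b(a)-a$ is non-increasing.
\end{lemma}

\begin{proof}
Start $X^a$ from $x$ and from $x'$, where $a\le x<x'$. The gap between the two paths is non-negative and non-increasing, and it shrinks by exactly the extra infusion given to the lower path. As $r>1$, we get $0\le J^{\tau,Z^a}(x')-J^{\tau,Z^a}(x)\le r(x'-x)$ for each $\tau$. So $V(x;a)-rx$ is continuous, non-negative and non-increasing on $[a,\infty)$, and its zero set is $[b(a),\infty)$.

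The gain process is right-continuous and quasi-left-continuous, has an integrable supremum, and converges as $t\to\infty$. Hence the first entrance into this zero set is optimal (\cite[Theorem 2.2]{PS}, on the time interval $[0,\infty]$). If $b(a)$ were infinite we would get $V(\cdot;a)\le0$, contradicting $V(x;a)\ge rx$. Finally, for $y\ge0$,
\[
V(a+y;a)-r(a+y)=\sup_\tau\big\{J^{\tau,Z^0}(y)-ra(1-\E e^{-\alpha\tau})\big\}-ry
\]
is non-increasing in $a$, which gives the last claim.
\end{proof}

\subsection{Optimizing Over the Cash-Infusion Level}

\begin{proposition}\label{prop:barrier}
For every L\'evy process with finite mean there is $\tilde a\in[0,\infty]$ such that, for all $x\ge0$, the function $a\mapsto V(x;a)$ is non-increasing for $a\le\tilde a$ and non-decreasing for $a\ge\tilde a$. Consequently
\[
U(x)=\max\{V(x;0),V(x;B)\},\qquad \tilde U(x)=V(x;\tilde a\wedge B).
\]
\end{proposition}

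\begin{proof}
Let $T_y\triangleq\inf\{t\ge0:x+\xi_t<y\}$. Then $Z^a_t=\int_{-\infty}^a1_{\{T_y\le t\}}dy$. So for any $\tau$, $a$ and $a'$,
\begin{equation}\label{eq:layer}
J^{\tau,Z^{a'}}(x)-J^{\tau,Z^a}(x)=\int_a^{a'}\E\big[re^{-\alpha\tau}-e^{-\alpha T_y};\,T_y\le\tau\big]dy .
\end{equation}
In particular $V(x;\cdot)$ is continuous. Fix $a$, let $\tau$ be the first time that $X^a\ge b(a)$, and let $\phi_a(z)$ be the value of $\E e^{-\alpha\tau}$ when $X^a$ starts at $z\ge a$. This is non-decreasing in $z$. By the strong Markov property the integrand in \eqref{eq:layer} equals
\[
\E\big[e^{-\alpha T_y}\big(r\phi_a(X^a_{T_y})-1\big);\,T_y\le\tau,\ T_y<\infty\big].
\]
We always have $X^a_{T_y}\ge a$. Equality holds for $y\le a$, because at $T_y$ the process $x+\xi$ is at its running infimum and is not above $a$. Therefore $r\phi_a(a)\ge1$ implies $V(x;a')\ge V(x;a)$ for all $a'>a$, and $r\phi_a(a)<1$ implies the same for all $a'<a$. By the last claim of Lemma~\ref{lem:threshold}, $\phi_a(a)$ is non-decreasing in $a$. We can thus take $\tilde a\triangleq\inf\{a\ge0:r\phi_a(a)\ge1\}$.
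\end{proof}

\section{Optimizing Over All Infusion Policies}

For $c\in(0,B)$ the \emph{milestone policy} $Z^{[c]}$ alternates between two phases, beginning with the first.
\begin{itemize}
\item In a \emph{seed phase} the value is reflected at $0$. The phase ends as soon as the value is at least $c$, possibly at once.
\item In a \emph{growth phase} the value is reflected at $B$. In particular it is lifted to $B$ if the phase starts below $B$. The phase ends at the first later time $t$ with $Y_t<c$, and the next seed phase starts from $Y_t$.
\end{itemize}
A growth phase can end only at a downward jump larger than $B-c$. So there are finitely many phases in bounded time, and $Z^{[c]}$ is well defined and admissible. We also count $Z^{[0]}\triangleq Z^B$ and $Z^{[B]}\triangleq Z^0$ as milestone policies.

\subsection{Verification Lemma}

The next lemma does not require the candidate to be differentiable.

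\begin{lemma}\label{lem:ver}
Let $v:\R\to\R$ be Lipschitz. Put $u(x)\triangleq v(x)-x$ and
\[
M^a_t\triangleq e^{-\alpha t}v(X^a_t)-\int_{[0,t]}e^{-\alpha s}dZ^a_s,\qquad a\in\{0,B\}.
\]
Suppose that
\begin{enumerate}
\item[(i)] $\E M^0_t\le v(x)$ for all $x,t\ge0$,
\item[(ii)] $v(x)\ge rx$ for $x\ge0$,
\item[(iii)] $u$ is constant on $(-\infty,0]$ and non-increasing on $[0,B]$.
\end{enumerate}
Then $v\ge V^*$ on $[0,\infty)$. Suppose in addition that there are $c\in[0,B]$, $b\in[B,\infty]$ and $K<\infty$ such that
\begin{enumerate}
\item[(iv)] $u$ is constant on $[c,B]$, and $v(x)=rx$ for $x\ge b$,
\item[(v)] with $D\triangleq[c,B]\cup[b,\infty)$, for all $x,t\ge0$,
\[
\E\Big[M^0_t+K\int_0^te^{-\alpha s}(1+X^0_s)1_D(X^0_s)ds\Big]\ge v(x),
\]
\item[(vi)] if $c<B$, then for all $x\ge B$ and $t\ge0$,
\[
\E\Big[M^B_t+\int_0^te^{-\alpha s}\big(g(X^B_s)+K(1+X^B_s)1_{\{X^B_s\ge b\}}\big)ds\Big]\ge v(x),
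\]
in which $g(x)\triangleq\int\gamma(x+y)\nu(dy)$ and $\gamma(z)\triangleq u(z\wedge B)-u(B)$.
\end{enumerate}
Then $b<\infty$ and $v(x)=V^*(x)=J^{\tau_b,Z^{[c]}}(x)$ for all $x\ge0$.
\end{lemma}

\begin{proof}
By the Markov property $M^0$ is a supermartingale, and the processes inside the expectations in (v) and (vi) are submartingales. All of them are right-continuous.

Take an admissible $Z$, a stopping time $\tau$ and $\eps>0$. Define
\[
\theta_k\triangleq\inf\{t\ge0:Z_t>k\eps\},\qquad Z'_t\triangleq Z^0_t\vee\big(\eps\,\#\{k\ge1:\theta_k\le t\}\big),\qquad X'\triangleq x+\xi+Z'.
\]
Then $\theta_k\to\infty$ and $Z-\eps\le Z'\le Z$. Integrating the cost by parts gives $J^{\tau,Z}\le J^{\tau,Z'}+r\eps$. If $\theta_k<\infty$, each interval $[\theta_k,\theta_k+s]$ with $s>0$ has positive $dZ$-measure. Hence \eqref{eq:adm} and right-continuity give $X'_{\theta_k}\le X_{\theta_k}\le B$.

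Between the times $\theta_k$ the process $X'$ is reflected at $0$. At these times it is in addition moved upwards within $[0,B]$. By (iii) such a move does not increase $e^{-\alpha t}v(X'_t)-\int_{[0,t]}e^{-\alpha s}dZ'_s$. Optional sampling on the successive intervals therefore yields
\[
\E\Big[e^{-\alpha(\tau\wedge t)}v(X'_{\tau\wedge t})-\int_{[0,\tau\wedge t]}e^{-\alpha s}dZ'_s\Big]\le v(x).
\]
Use (ii), let $t\to\infty$, and then let $\eps\to0$. This proves $V^*\le v$.

Now let $Z=Z^{[c]}$ and $M_t\triangleq e^{-\alpha t}v(X_t)-\int_{[0,t]}e^{-\alpha s}dZ_s$. By (iv), $M_0=v(x)$. We claim that
\begin{equation}\label{eq:sub}
\E M_{\tau_b\wedge t}\ge v(x),\qquad t\ge0 .
\end{equation}
If $c=0$, then $g=0$ and the claim follows from (vi).

Let $0<c<B$. It suffices to show that $\E M_{S'}\ge\E M_S$ when $S$ and $S'$ are the start and end of a phase, both truncated at $\tau_b\wedge t$. During a seed phase $X\notin D$, and by (iv) the lift at its end does not change $M$. So the inequality follows from (v).

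During a growth phase $M$ has the increments of the discounted, restarted process $M^B$, except at the jump that ends the phase. If this jump occurs at time $s$, then by (iii) the increment of $M$ is larger by
\[
e^{-\alpha s}\big[v(Y_s)-\big(v(B)-(B-Y_s)\big)\big]=e^{-\alpha s}\gamma(Y_s).
\]
At earlier times in the phase $Y_s\ge c$, so $\gamma(Y_s)=0$. By the compensation formula the expected excess is $\E\int_S^{S'}e^{-\alpha s}g(X_s)ds$, and the inequality follows from (vi).

Let $c=B$, so that $D=\{B\}\cup[b,\infty)$. If $\xi$ is not a compound Poisson process, its resolvent has no atoms \cite[Proposition I.15]{B}. If $X^0_t=B$ at a continuity time $t>0$, then $Z^0$ is constant near $t$, so $X^0_q+\xi_t-\xi_q=B$ for some rational $q<t$. Hence $X^0$ spends zero Lebesgue time at $B$, and (v) gives \eqref{eq:sub}.

If $\xi$ is compound Poisson (or zero), then $F(x)\triangleq\int(v(x+y)-v(x))\nu(dy)-\alpha v(x)$ is continuous, and $M^0_t-\int_0^te^{-\alpha s}F(X^0_s)ds$ is a martingale by (iii). Differentiating (v) at $t=0$ shows that $F\ge0$ on $[0,b)\setminus\{B\}$, and hence on $[0,b)$. Again \eqref{eq:sub} follows.

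Letting $t\to\infty$ in \eqref{eq:sub} and using (iv), we obtain $v\le J^{\tau_b,Z^{[c]}}$. If $b=\infty$ the right side is non-positive, which contradicts (ii).
\end{proof}

\subsection{Construction of a Candidate Solution}

Assume \eqref{C}. We first approximate $\xi$ by lattice processes that inherit this condition. Let $h\triangleq B/n$, with $n$ so large that $h\le1$.

\begin{lemma}\label{lem:approx}
There are compound Poisson processes $\xi^n$ on $h\mathbb Z$, with jump rates $\pi_n(z)$, such that
\begin{equation}\label{eq:rates}
\sum_zz\pi_n(z)=m,\qquad\sup_n\sum_z(z^2\wedge|z|)\pi_n(z)<\infty,\qquad\pi_n(-h)\ge\pi_n(-2h)\ge\cdots .
\end{equation}
They can be coupled with $\xi$ so that $\E\sup_{s\le t}|\xi^n_s-\xi_s|\to0$ for each $t$.
\end{lemma}

\begin{proof}
Let $\lambda_h\triangleq\nu(\{|y|>h\})$ and $m_h\triangleq m-\int_{|y|>h}y\,\nu(dy)$. By dominated convergence, $h^2\lambda_h\to0$ and $hm_h\to0$. For $k\in\mathbb Z$ set
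\[
\pi_n(kh)\triangleq\int_{|y|>h}\big(1-|y/h-k|\big)^+\nu(dy)+1_{\{|k|=1\}}\Big(\frac{\sigma^2}{2h^2}+\lambda_h+\frac{(km_h)^+}{h}\Big).
\]
The integral splits each jump $y$ between its two lattice neighbours. This preserves the mean and moves the jump by at most $h\le|y|$, which gives the first two properties in \eqref{eq:rates}. For $k\ge2$, $\pi_n(-kh)$ is the integral of a translate of one fixed kernel against the density of the downward jumps. By \eqref{C} it is non-increasing in $k$. Also $\pi_n(-h)\ge\lambda_h\ge\pi_n(-2h)$.

For $f(y)=e^{i\theta y}-1-i\theta y$ the error of linear interpolation is $O(h^2)$. Thus
\[
\sum_zf(z)\pi_n(z)=\int_{|y|>h}f\,d\nu+\sigma^2\frac{\cos(\theta h)-1}{h^2}+O(h^2\lambda_h+h|m_h|),
\]
and $\xi^n_1\to\xi_1$ in law. For L\'evy processes this implies that there is a coupling with locally uniform convergence in probability \cite[Theorem 15.17]{K}. Moreover $\sup_n\sum_{|z|>L}|z|\pi_n(z)\to0$ as $L\to\infty$. For fixed $L$ the compensated jumps of size at most $L$ have suprema on $[0,t]$ that are bounded in $L^2$, by Doob's inequality. So the variables $\sup_{s\le t}|\xi^n_s|$ are uniformly integrable, and the convergence holds in $L^1$.
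\end{proof}

From here to the end of Lemma~\ref{lem:shape}, all points belong to $h\mathbb Z$. Let $\Lambda_n\triangleq\sum_z\pi_n(z)$. Consider the functions $u$ that are constant on $(-\infty,0]$ and for which $u(x)-(r-1)x$ is bounded on $[0,\infty)$. On this class define, for $x\ge0$,
\begin{equation}\label{eq:T}
T_nu(x)\triangleq\max_{x\le y\le x\vee B}\ \max\Big\{(r-1)y,\ \frac{m-\alpha y+\sum_z\pi_n(z)u(y+z)}{\alpha+\Lambda_n}\Big\},
\end{equation}
and put $T_nu(x)\triangleq T_nu(0)$ for $x<0$. The operator maps the class into itself, is monotone, and is a contraction of modulus $\Lambda_n/(\alpha+\Lambda_n)$ in the supremum distance. Let $u_n$ be its fixed point, and put
\[
v_n(x)\triangleq u_n(x)+x,\qquad F_n(x)\triangleq\sum_z\pi_n(z)\big(v_n(x+z)-v_n(x)\big)-\alpha v_n(x).
\]

If the slopes of $u$ lie in $[-1,r-1]$, so do those of both expressions in \eqref{eq:T}, and so do those of $T_nu$. Hence the slopes of $v_n$ lie in $[0,r]$. Next fix $\ell\in C^2(\R)$ that is constant on $(-\infty,B]$, dominates $x^+$, and equals $x$ for large $x$. By \eqref{eq:rates} the sums $\sum_z\pi_n(z)(\ell(x+z)-\ell(x))$ are bounded uniformly in $x$ and $n$. So $\bar u\triangleq(r-1)\ell+C$ satisfies $T_n\bar u\le\bar u$ for some $C$ independent of $n$. It follows that $0\le u_n\le\bar u$.

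The equation $u_n=T_nu_n$ shows that $u_n$ is non-increasing on $(-\infty,B]$, and that $F_n(x)\le0$ and $v_n(x)\ge rx$ for $x\ge0$. It also shows that each $x\ge0$ satisfies at least one of
\begin{equation}\label{eq:alt}
F_n(x)=0;\qquad v_n(x)=rx;\qquad x<B\ \text{ and }\ u_n(x+h)=u_n(x).
\end{equation}
Let $b_n\triangleq\inf\{x\ge0:v_n(x)=rx\}$. Then $v_n(x)=rx$ for all $x\ge b_n$, by the bound on the slopes. Also $b_n\ge B$, because $u_n\ge(r-1)B$ on $[0,B]$. Let $c_n$ be the smallest $x\in[0,B)$ with $u_n(x+h)=u_n(x)$, and put $c_n\triangleq B$ if there is none.

The next lemma is the key step. It says that a voluntary infusion can always be carried all the way to $B$.

\begin{lemma}\label{lem:shape}
If $c_n<B$, then $u_n$ is convex on $[c_n,\infty)$ and constant on $[c_n,B]$. There is a constant $K$, independent of $n$, such that
\begin{equation}\label{eq:Fbound}
-K(1+x)1_{[c_n,B)\cup[b_n,\infty)}(x)\le F_n(x)\le0,\qquad x\ge0 .
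\end{equation}
\end{lemma}

\begin{proof}
We drop the index $n$. Let $d(x)\triangleq u(x+h)-u(x)$ and $s(x)\triangleq d(x)-d(x-h)$. Then $s$ is also the second difference of $v(x)-rx$. This function is non-negative and non-increasing on $[0,\infty)$, so $s(x)\to0$ as $x\to\infty$.

Suppose that $c<B$ and that $s$ takes a negative value on $(c,\infty)$. Then it attains its minimum over $(c,\infty)$ at some point $x$, and $x-h\ge0$. The second alternative in \eqref{eq:alt} would give $s(x)\ge0$. The third would give $s(x)=-d(x-h)\ge0$. Hence $F(x)=0$. Since $F(x\pm h)\le0$,
\begin{align*}
0\ge F(x+h)-2F(x)+F(x-h)&=\sum_z\pi(z-x)\big(s(z)-s(x)\big)-\alpha s(x)\\
&>\sum_{z\le c}\pi(z-x)s(z).
\end{align*}
The last step uses $s(x)<0$ and $s(z)\ge s(x)$ for $z>c$. Now $d(c)=0$, and $d(z)=0$ for $z<0$. Summation by parts gives
\[
\sum_{z\le c}\pi(z-x)s(z)=\sum_{z<c}d(z)\big(\pi(z-x)-\pi(z+h-x)\big).
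\]
In each term $d(z)\le0$. The bracket is non-positive by \eqref{eq:rates}, because $z+h-x<0$. So the sum is non-negative, a contradiction.

Thus $u$ is convex on $[c,\infty)$, and $d\ge d(c)=0$ there. As $d\le0$ to the left of $B$, the function $u$ is constant on $[c,B]$ and takes its global minimum there. Consequently $F(x)\ge m-\alpha v(x)$ for $x\in[c,B)$. For $x\ge b$ we have $F(x)\ge rm-\alpha v(x)$, because $v(z)\ge rz$ on the whole lattice, with equality at $x$. At all other $x\ge0$, $F(x)=0$ by \eqref{eq:alt}. The bound $u\le\bar u$ now gives \eqref{eq:Fbound}.
\end{proof}

Extend $v_n$ and $u_n$ to $\R$ by linear interpolation. By the Arzel\`a--Ascoli theorem we can pass to a subsequence along which
\begin{equation}\label{eq:cand}
v_n\to v\ \text{ locally uniformly},\qquad c_n\to c\in[0,B],\qquad b_n\to b\in[B,\infty].
\end{equation}
The Lipschitz function $v$ is our candidate.

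\subsection{Verification of Optimality}

\begin{proposition}\label{prop:main}
Let $\xi$ be a L\'evy process with finite mean that satisfies \eqref{C}, and let $\alpha>0$, $r>1$, $B>0$. There are $c\in[0,B]$ and $b\in[B,\infty)$ such that
\[
V^*(x)=J^{\tau_b,Z^{[c]}}(x)\qquad\text{for all }x\ge0 .
\]
Moreover $V^*(x)=V^*(B)-(B-x)$ on $[c,B]$ and $V^*(x)=rx$ on $[b,\infty)$. If $c<B$, then $V^*$ is convex on $[c,\infty)$.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:ver} to the limits in \eqref{eq:cand}. Conditions (ii)--(iv) and the convexity pass to the limit from the lattice. Let $X^{a,n}$ and $M^{a,n}$ be defined like $X^a$ and $M^a$, using $\xi^n$, $v_n$ and lattice starting points $x_n\ge a$ with $x_n\to x$. Dynkin's formula gives
\begin{align}
\E M^{0,n}_t&=v_n(x_n)+\E\int_0^te^{-\alpha s}F_n(X^{0,n}_s)ds,\label{eq:dyn0}\\
\E M^{B,n}_t&=v_n(x_n)+\E\int_0^te^{-\alpha s}(F_n-g_n)(X^{B,n}_s)ds,\label{eq:dynB}
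\end{align}
in which $g_n(x)\triangleq\sum_z\pi_n(z)\gamma_n(x+z)$ and $\gamma_n(z)\triangleq u_n(z\wedge B)-u_n(B)$. Indeed, a jump to $z<a$ followed by reflection contributes $v_n(a)-(a-z)=v_n(z)-(u_n(z)-u_n(a))$, and the correction vanishes for $a=0$.

The reflection map is Lipschitz in the supremum norm, and the $v_n$ have a common Lipschitz constant. So Lemma~\ref{lem:approx} gives $\E\sup_{s\le t}|X^{a,n}_s-X^a_s|\to0$ and $\E M^{a,n}_t\to\E M^a_t$. Since $F_n\le0$, \eqref{eq:dyn0} yields (i).

Choose continuous functions $\chi_k\downarrow1_D$ with values in $[0,1]$, each equal to $1$ near $D$ and for all large arguments. For fixed $k$ and large $n$, \eqref{eq:Fbound} gives $F_n(x)\ge-K(1+x)\chi_k(x)$. Insert this in \eqref{eq:dyn0}, let $n\to\infty$, and then let $k\to\infty$. This proves (v).

Finally let $c<c'<B$. For large $n$ we have $c_n<c'$ and $2h<B-c'$. The function $\gamma_n$ is then zero on $[c',\infty)$ and linear between lattice points. By the definition of $\pi_n$, $g_n(x)=\int\gamma_n(x+y)\nu(dy)$ at lattice points $x\ge B$. At these points
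\[
|g_n(x)-g(x)|\le\nu((-\infty,c'-B])\,\sup|\gamma_n-\gamma|\to0 .
\]
Also $g$ is bounded and continuous on $[B,\infty)$. On this half-line $F_n$ vanishes outside $[b_n,\infty)$. The argument used for (v), applied to \eqref{eq:dynB} with $[b,\infty)$ in place of $D$, now proves (vi).
\end{proof}

\subsection{Necessity of the Condition on the Downward Jumps}

\begin{proposition}\label{prop:sharp}
Let $\sigma\ge0$, and let $\nu_-$ be a measure on $(-\infty,0)$ with $\int(y^2\wedge|y|)\nu_-(dy)<\infty$ that violates \eqref{C}. Then there are a L\'evy process with Gaussian coefficient $\sigma$, whose L\'evy measure is $\nu_-$ plus one atom in $(0,\infty)$, and numbers $\alpha>0$, $r>1$, $B>x_1>0$ such that
\[
\sup_{c\in[0,B]}\sup_\tau J^{\tau,Z^{[c]}}(x_1)<V^*(x_1).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the model.} Let $\bar\nu(x)\triangleq\nu_-((-\infty,-x))$. For some $\delta>0$ the function $x\mapsto\int_0^\delta\bar\nu(x-z)dz$ is not convex on $(\delta,\infty)$. Otherwise we could divide by $\delta$ and let $\delta\downarrow0$ to find that $\bar\nu(\cdot-)$, and hence $\bar\nu$, is convex. Pick $\delta<x_1<x_2<B$ such that at $x_2$ this function lies strictly above its chord over $[x_1,B]$. Pick $j>B$ and set
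\[
\rho\triangleq\frac{j+\delta}{2j+\delta},\qquad\alpha\triangleq1-\rho<\frac12,\qquad p(x)\triangleq\alpha(\delta-x^+)^+,\qquad L(x)\triangleq x+j+p(x).
\]
For $x>\delta$ define
\[
\Psi(x)\triangleq\beta(x+j)+\int p(x+y)\nu_-(dy)=\beta(x+j)+\alpha\int_0^\delta\bar\nu(x-z)dz,
\]
with $\beta$ chosen so that $\Psi(x_1)=\Psi(B)$. The integral is non-increasing and not constant on $[x_1,B]$, so $\beta>0$. Also $\Psi$ is continuous and positive, and $\Psi(x_2)>\Psi(B)$. Choose $\theta,\iota>0$ such that $\delta+3\theta<x_1<B-3\theta$, $B+2\theta<j$, and
\begin{equation}\label{eq:gap}
\Psi\le\Psi(x_2)-2\iota\quad\text{on }[x_1-\theta,x_1+\theta]\cup[B,B+2\theta].
\end{equation}
Let $\eta$ be the mean zero L\'evy process with Gaussian coefficient $\sigma$ and L\'evy measure $\nu_-$. Let $N$ be an independent Poisson process of rate $\rho$. For small $\eps>0$ we take
\[
\xi_t=\eta_{\eps t}+jN_t,\qquad r=(1+\beta\eps)/\rho\in(1,2).
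\]
It suffices to prove the inequality in this model. The time change $t\mapsto t/\eps$ then gives the required characteristics, with discount rate $\alpha/\eps$.

\emph{Step 2: an upper bound for all policies.} Fix a small $\zeta>0$ and let $w(x)\triangleq\max\{L(x)+\zeta,rx\}$. Then $w=L+\zeta$ on $(-\infty,j]$, and $w(x)=rx$ for $x\ge(j+\delta)(1+\zeta/j)$. For small $\eps$,
\begin{equation}\label{eq:super}
\rho w(x+j)-w(x)\le-\alpha\zeta,\qquad x\ge0 .
\end{equation}
To see this, note first that $\rho L(x+j)=\rho(x+2j)\le L(x)$, with equality on $[0,\delta]$. Second, $\rho r(x+j)\le w(x)-\zeta/2$. For $x\le2(j+\delta)$ this follows from $\rho r=1+\beta\eps$, and for larger $x$ from $rx-\rho r(x+j)=r\alpha(x-j-\delta)$.

Let $\bar w$ be the convolution of $w$ with a smooth symmetric probability density supported in $[-\zeta^2,\zeta^2]$. For small $\zeta$ we have $\bar w(x)\ge rx$, with equality for $x\ge j+\delta+\theta$. We also have $\bar w'\le1$ and $\bar w\le L+2\zeta$ on $(-\infty,B+2\theta]$. Since $|\bar w-w|\le2\zeta^2$, \eqref{eq:super} holds for $\bar w$ with right side $-\alpha\zeta/2$. For fixed $\zeta$, the contribution of $\eta_{\eps t}$ to $\A\bar w$ is $O(\eps)$ uniformly in $x$. As $\alpha+\rho=1$, we get $(\A-\alpha)\bar w\le0$ on $[0,\infty)$ for small $\eps$. By It\^o's formula, the payoff that any admissible policy can earn from a pre-infusion value $y\in\R$ onwards is at most $\bar w(y)$.

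\emph{Step 3: a first order identity.} Let $T$ be the first arrival of $N$, and let $R\triangleq\inf\{t:|\eta_{\eps t}|>\theta\}$. Apply Dynkin's formula at $R\wedge T$ to a smooth non-negative function of $\eta_{\eps t}$ that vanishes at $0$ and equals $1$ outside $(-\theta,\theta)$. This gives $\PP(R<T)\le C_\theta\,\eps$, with $C_\theta$ independent of $\zeta$ and $\eps$.

Consider a policy started at $x_1$ that keeps $X$ in $[x_1-\theta,B+2\theta]$ before $T\wedge R$. Given $\tau$, let $S\triangleq\tau\wedge T\wedge R$. Put $\Gamma\triangleq rY_S$ if $S=T$, $\Gamma\triangleq L(Y_S)$ if $S=R<T$, and $\Gamma\triangleq Y_S+j$ otherwise. We claim that
\begin{equation}\label{eq:first}
\E\Big[e^{-\alpha S}\Gamma-\int_{[0,S)}e^{-\alpha t}dZ_t\Big]=x_1+j+\eps\,\E\int_0^Se^{-\alpha t}\Psi(X_t)dt .
\end{equation}
With $Y_S+j$ in place of $\Gamma$, the left side is $x_1+j+\E\int_0^Se^{-\alpha t}(\rho j-\alpha(X_t+j))dt$. By the compensation formula, the correction at $T$ adds $\rho\,(r(X_t+j)-X_t-2j)$ to the integrand. The two terms sum to $\eps\beta(X_t+j)$. The correction $p(Y_R)$ at $R$ is non-zero only after a jump to a point below $\delta$. Any such jump is larger than $2\theta$ and so triggers $R$. This correction therefore adds $\eps\int p(X_t+y)\nu_-(dy)$, which proves \eqref{eq:first}.

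\emph{Step 4: comparison.} Under a milestone policy started at $x_1$, a growth phase can begin before $T\wedge R$ only if $c\le x_1+\theta$. It cannot then end before $T\wedge R$, because the earlier jumps are at most $2\theta$ in size. So before $T\wedge R$ the process $X$ stays in the set in \eqref{eq:gap}.

On this set $rx\le x+j$. Together with Step 2, this shows that the conditional payoff from time $S$ onwards, discounted to $S$, is at most $\Gamma+2\zeta1_{\{R<T\}}$. Note that $\E\int_0^Te^{-\alpha t}dt=1$, and take $\zeta$ so small that $2\zeta C_\theta\le\iota$. Then \eqref{eq:first} gives, for all $c$ and $\tau$,
\begin{equation}\label{eq:upper}
J^{\tau,Z^{[c]}}(x_1)\le x_1+j+\eps\big(\Psi(x_2)-\iota\big).
\end{equation}

Now use the following policy instead. Lift the value to $x_2$ at time $0$, and afterwards reflect it at $0$. If $T\le R$, stop at $T$. If $R<T$, stop at the first arrival of $N$ when $Y_R\ge\delta$, and at the second arrival when $Y_R<\delta$. From a value $y$, stopping at the $k$th arrival pays $\rho^{k-1}(y^++kj)-y^-+o(1)$ as $\eps\to0$, uniformly in $y\le j$. So the payoff from $R$ onwards is $L(Y_R)+o(1)$. By \eqref{eq:first}, the bound on $\PP(R<T)$ and dominated convergence, the total payoff is $x_1+j+\eps\Psi(x_2)+o(\eps)$. For small $\eps$ this exceeds the bound in \eqref{eq:upper}.
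\end{proof}

\section{Explicit Solution in the Upward Jump Diffusion Model}

In this section $\sigma>0$ and $\nu((-\infty,0))=0$. This includes the model of \cite{BE}.

\subsection{The Value of a Barrier Policy}

Let $W$ be the $\alpha$-scale function of $-\xi$. It vanishes on $(-\infty,0]$, and for large $\theta$
\[
\int_0^\infty e^{-\theta y}W(y)dy=\big(\log\E e^{-\theta\xi_1}-\alpha\big)^{-1}.
\]
It belongs to $C^2(0,\infty)$, with $W'>0$ and $W'(0+)=2/\sigma^2$. In the model of \cite{BE} it is a sum of three exponentials. Put $\mathcal Z(y)\triangleq1+\alpha\int_0^yW(z)dz$ and $Q\triangleq W/W'$. For $X^a$ started at $x\in[a,d]$, with $d>a$, we have
\begin{align}
\E\int_0^{\tau_d}e^{-\alpha t}dZ^a_t&=\frac{W(d-x)}{W'(d-a)},\label{eq:loc}\\
\E\int_0^{\tau_d}e^{-\alpha t}1_{\{X^a_t\in dy\}}dt&=\Big(\frac{W(d-x)W'(y-a)}{W'(d-a)}-W(y-x)\Big)dy,\quad y\in[a,d].\label{eq:res}
\end{align}
For $x=a$ we also have $\E e^{-\alpha\tau_d}=\varphi(d-a)$, in which $\varphi\triangleq\mathcal Z-\alpha WQ$. The function $Q$ is bounded. Identity \eqref{eq:res} is from \cite[Theorem 1]{P}, and the other facts are in \cite[Section 3]{APP}. The function $\varphi$ decreases strictly from $1$ to $0$, and $\varphi'=-\alpha WQ'$. Hence $Q$ is strictly increasing.

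\begin{lemma}\label{lem:P}
Let $G$ have a bounded Lipschitz derivative and be affine on $[a,\bar d)$. Put $k\triangleq(\alpha-\A)G$ on this interval. For $d\in(a,\bar d)$ let
\begin{align*}
P_d(x)&\triangleq\E\Big[e^{-\alpha\tau_d}G(X^a_{\tau_d})-\int_0^{\tau_d}e^{-\alpha t}dZ^a_t\Big],\\
I(d)&\triangleq G'(a)-1-\int_a^dW'(y-a)k(y)dy.
\end{align*}
Then $\partial_dP_d(a)=Q'(d-a)I(d)$, and for $x\in[a,d]$
\[
P_d(x)=G(x)+\int_x^dW(y-x)k(y)dy+\frac{W(d-x)}{W'(d-a)}I(d).
\]
\end{lemma}

\begin{proof}
It\^o's formula gives
\[
P_d(x)=G(x)-\E\int_0^{\tau_d}e^{-\alpha t}k(X^a_t)dt+(G'(a)-1)\,\E\int_0^{\tau_d}e^{-\alpha t}dZ^a_t .
\]
Inserting \eqref{eq:loc} and \eqref{eq:res} gives the formula for $P_d(x)$. The function $k$ is continuous. When we differentiate $P_d(a)$ in $d$, the two terms containing $k(d)$ cancel.
\end{proof}

Define $H\triangleq(\mathcal Z-1/r)/W$ on $(0,\infty)$. The same ratio governs the bail-out problem of \cite[Section 5]{APP}. We have $H>0$, $H(0+)=\infty$ and
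\begin{equation}\label{eq:H}
H'=\alpha-\frac HQ=\frac{W'}{W^2}\Big(\frac1r-\varphi\Big).
\end{equation}
So $H$ decreases strictly up to the root $w_0$ of $\varphi=1/r$. Afterwards it increases strictly and stays below the bounded function $\alpha Q$. Also $H(w)-\alpha w$ decreases strictly from $\infty$ to $-\infty$. For $a\in\R$ let $w(a)$ be the unique root of
\[
H(w)-\alpha w=\alpha a-m .
\]
It is continuously differentiable and strictly decreasing in $a$, and it equals $w_0$ at
\begin{equation}\label{eq:a0}
a_0\triangleq m/\alpha+Q(w_0)-w_0 .
\end{equation}

\begin{lemma}\label{lem:f}
For $a\ge0$ we have $b(a)=a+w(a)$, and $V(x;a)=f_{b(a)}(x)$ for $x\ge a$, in which
\[
f_b(x)\triangleq rx+r\int_{x\wedge b}^bW(y-x)(\alpha y-m)dy .
\]
The function $b(\cdot)$ exceeds $m/\alpha$, is strictly decreasing for $a\le a_0$, and is strictly increasing for $a\ge a_0$. If $a\ge a_0$, then $V(\cdot;a)$ is convex. If $a>a_0$, then $f''_{b(a)}(a)>0$.
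\end{lemma}

\begin{proof}
For $x<b$ we compute
\begin{align}
f_b'(x)&=r-r\int_x^bW'(y-x)(\alpha y-m)dy=r\big[\mathcal Z(b-x)-(\alpha b-m)W(b-x)\big],\label{eq:f1}\\
f_b''(x)&=rW'(b-x)\big[\alpha b-m-\alpha Q(b-x)\big].\label{eq:f2}
\end{align}
Apply Lemma~\ref{lem:P} with $G(x)=rx$. Then
\[
I(d)=f_d'(a)-1=rW(d-a)\big[H(d-a)-(\alpha d-m)\big].
\]
This is positive for $d<a+w(a)$ and negative for larger $d$. So $a+w(a)$ is the only maximizer of $P_d(a)$, and it equals $b(a)$ by Lemma~\ref{lem:threshold}. As $I(b(a))=0$, the formula for $V$ follows.

The claims on $b(\cdot)$ follow from $\alpha b(a)-m=H(w(a))$. If $a\ge a_0$, then \eqref{eq:H} gives $H(w(a))\ge\alpha Q(w(a))$, strictly so if $a>a_0$. The remaining claims follow from \eqref{eq:f2}, since $f'_{b(a)}(a)=1$ and $f'_{b(a)}(b(a))=r$.
\end{proof}

\subsection{The Optimal Milestone}

For $b>m/\alpha$, the value $f_b(x)$ is non-decreasing in $b$, strictly when $b>x$. By \eqref{eq:f1} the slope $f_b'(x)$ is non-increasing in $b$.

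Put $B_1\triangleq0$ if $a_0\le0$. If $a_0>0$, let $B_1$ be the unique point above $a_0$ with $b(B_1)=b(0)$, which exists since $b(a)>a$. In both cases $b(B)>b(0)$ if and only if $B>B_1$. By \eqref{eq:f2}, when $a_0>0$ the function $f'_{b(0)}$ is first strictly decreasing and then strictly increasing on $[0,b(0)]$. It equals $1$ at $0$ and at $B_1$. Hence
\begin{equation}\label{eq:less}
f'_{b(0)}<1\quad\text{on }(0,B_1).
\end{equation}

For $B\ge B_1$ write $u_B(x)\triangleq V(x;B)-x$ and
\begin{equation}\label{eq:k}
k_B(y)\triangleq\alpha V(y;B)-m-\int_0^\infty\big(u_B(y+z)-u_B(B)\big)\nu(dz),\qquad y\in[0,B].
\end{equation}
On $[0,B)$ this is $(\alpha-\A)V(\cdot;B)$. It is continuous on $[0,B]$, and it is concave because $u_B$ is convex. On $(B,b(B))$ the function $V(\cdot;B)$ is $C^2$, and it solves $(\A-\alpha)V(\cdot;B)=0$ there because it is the payoff of $\tau_{b(B)}$. Letting the argument decrease to $B$ gives
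\begin{equation}\label{eq:kB}
k_B(B)=\tfrac12\sigma^2f''_{b(B)}(B)\ge0,\quad\text{with strict inequality for }B>B_1 .
\end{equation}

The function $B\mapsto k_B(0)$ is continuous on $[B_1,\infty)$ by dominated convergence, and it increases strictly to $\infty$. Indeed, $V(0;B)=f_{b(B)}(B)-B\ge(r-1)B$ has derivative $\partial_bf_{b(B)}(B)\,b'(B)>0$ for $B>B_1$. Moreover $u_B'$ is zero on $[0,B]$ and equals $f'_{b(B)}-1\ge0$ beyond $B$. So $u_B'$ is non-increasing in $B$, and so is the integral in \eqref{eq:k} at $y=0$. We can therefore define
\[
B_2\triangleq\min\{B\ge B_1:k_B(0)\ge0\}.
\]

\begin{proposition}\label{prop:explicit}
Let $\xi$ have finite mean, $\sigma>0$ and no downward jumps. If $a_0\le0$, then $B_1=B_2=0$. If $a_0>0$, then $0<B_1<B_2<\infty$.
\begin{enumerate}
\item[(a)] If $B\le B_1$, the pair $(Z^0,\tau_{b(0)})$ is optimal.
\item[(b)] If $B_1<B<B_2$, the equation
\begin{equation}\label{eq:c}
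\int_0^cW'(y)k_B(y)dy=0
\end{equation}
has a unique root $c\in(0,B)$. The pair $(Z^{[c]},\tau_{b(B)})$ is optimal, and
\[
V^*(x)=V(x;B)+\int_{x\wedge c}^cW(y-x)k_B(y)dy,\qquad x\ge0 .
\]
Moreover $V^*(0)>U(0)$, so no barrier policy is optimal at $x=0$.
\item[(c)] If $B\ge B_2$, the pair $(Z^B,\tau_{b(B)})$ is optimal.
\end{enumerate}
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:P} with $a=0$, $\bar d=B$ and $G=V(\cdot;B)$, and put $P_0\triangleq G$. A growth phase now never ends. So for $c<B$ and $b\ge B$ the payoff of $(Z^{[c]},\tau_b)$ is at most $P_c$, with equality for $b=b(B)$. By Proposition~\ref{prop:main}, either $V^*=V(\cdot;0)$, or $V^*=P_c$ for some $c\in[0,B)$.

Let $B\le B_1$. The second alternative and \eqref{eq:less} would give
\[
V^*(c)=f_{b(B)}(B)-(B-c)\le f_{b(0)}(B)-(B-c)<f_{b(0)}(c)=V(c;0),
\]
which is impossible. This proves (a).

Let $B>B_1$ and $d\triangleq b(0)\wedge B$. Then $G\ge V(\cdot;0)$ on $[d,\infty)$, with strict inequality at $d$. On $[B,\infty)$ this follows from $b(B)>b(0)$. On $[b(0),B)$ it follows from $G(x)\ge x+(r-1)B>rx$. Start at $0$, reflect at $0$ until $\tau_d$, and then switch to $(Z^B,\tau_{b(B)})$. We have $\tau_d\le\tau_{b(0)}$, and the overshoot over $d$ is arbitrarily small with positive probability. So this policy earns more than $V(0;0)$.

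Hence $V^*(0)>V(0;0)$, and $V^*=P_c$ for some $c$ that maximizes $P_c(0)$ over $[0,B)$. By Lemma~\ref{lem:P},
\[
\partial_cP_c(0)=-Q'(c)\int_0^cW'(y)k_B(y)dy .
\]
If $k_B(0)\ge0$, then $k_B>0$ on $(0,B]$ by concavity and \eqref{eq:kB}. The maximizer is then $c=0$. If $k_B(0)<0$, then $k_B$ changes sign exactly once. The integral is negative for small $c$ and has at most one zero in $(0,B)$, beyond which it is positive. Since a maximizer exists in $[0,B)$, this zero exists and is the maximizer. Lemma~\ref{lem:P} then gives the formula in (b). Also $P_c(0)>P_0(0)=V(0;B)$, so $V^*(0)>U(0)$ by Proposition~\ref{prop:barrier}.

It remains to compare $B_1$ and $B_2$. If $a_0\le0$, then $k_0(0)\ge0$ by \eqref{eq:kB}, so $B_2=0$. If $a_0>0$, then by \eqref{eq:less}
\begin{equation}\label{eq:cross}
V(0;0)-V(0;B_1)=\int_0^{B_1}\big(1-f'_{b(0)}(y)\big)dy>0 .
\end{equation}
By continuity $V(0;B)<V(0;0)$ for $B$ slightly above $B_1$. For such $B$ the maximizer is not $c=0$, so $k_B(0)<0$. Thus $B_2>B_1$. In both cases every positive $B\ge B_2$ exceeds $B_1$, which completes the proof of (c).
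\end{proof}

\begin{remark}\rm
By \eqref{eq:a0}, $a_0\to m/\alpha$ as $r\downarrow1$ and $a_0\to-\infty$ as $r\to\infty$. Under the assumption $m>0$ made in \cite{BE}, case (b) therefore occurs for an interval of budgets whenever $r$ is close to $1$. It also occurs in the numerical example of \cite{BE}, where the minimizer of $b(\cdot)$ is reported to be $3.884$. For large $r$, on the other hand, $b(\cdot)$ is increasing on $[0,\infty)$ and has no interior extremum.
\end{remark}

\begin{remark}\rm
The proof of \cite[Proposition 2.2]{BE} uses a lemma (Lemma 2.7 in the arXiv version) which asserts that $b(a_1)>b(a_2)$ implies $V(x;a_1)>V(x;a_2)$ for all $x\ge0$. When $a_0>0$, \eqref{eq:cross} shows that the reverse inequality holds at $x=0$ for $a_2=0$ and $a_1$ slightly above $B_1$. The better of the two extreme barriers can thus depend on the initial value. The formulas for $U$ and $\tilde U$ in \cite{BE} remain true, by Proposition~\ref{prop:barrier}.
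\end{remark}

\section{Concluding Remarks}

Under \eqref{C}, two numbers describe the investor's best course: a milestone for the next financing round and a threshold for the IPO. There are no fixed costs or information frictions in the model, so the lump sum at the milestone comes from the timing of the sale alone. Money invested at a low value waits too long to be worth the premium, while money invested at a high value is soon sold. In the upward jump diffusion model with $a_0>0$, small budgets call for minimal support, large budgets for immediate full support, and intermediate budgets for staging.

Two questions remain. With two-sided jumps we obtain $c$ and $b$ as limits of lattice thresholds, and not in closed form. When \eqref{C} fails, a round that stops short of $B$ can beat every milestone policy, and we have not described the optimal policy in that case.

\end{document}
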